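\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in} {\bf ON THE NONDIFFERENTIABILITY OF THE METRIC PROJECTION\\ ONTO A ROUNDED POLYGON}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Akmal, Nam, and Veerman showed that the corners of Shapiro's planar convex set can be rounded, even to class $C^{1,1}$, without making the metric projection directionally differentiable. We give a short proof of their theorem by intersecting two parallel normals with a vertical line. The same computation settles the case they left as a conjecture.\\[1ex]
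{\bf AMS subject classifications.} 49J52, 49J53, 52A10\par}

\section{A Rounded Polygon and Its Boundary}

Let $\pi/2=\alpha_1>\alpha_2>\cdots$ be positive numbers such that
\begin{equation}\label{seq}
\alpha_n\to 0\quad\mbox{and}\quad \alpha_n-2\alpha_{n+1}+\alpha_{n+2}\geq 0\ \mbox{ for all } n\geq 1,
\end{equation}
and consider the points $A_n:=e^{i\alpha_n}$ of the Euclidean plane $\mathbb R^2=\mathbb C$. Shapiro \cite{Shap} used an infinite polygon with vertices of this kind to show that the metric projection onto a planar convex set may lack directional derivatives. An example in $\mathbb R^3$ had been given by Kruskal \cite{Kr}. Akmal, Nam, and Veerman \cite[Theorem 2.6]{ANV} proved that the failure persists when the corners of the polygon are replaced by circular arcs, and Veerman \cite[Section 3]{V} later sketched a shorter version of their argument for geometric sequences. For conditions under which the derivatives do exist, see \cite{FP,Noll}. We reprove the theorem of \cite{ANV} in full as Theorem \ref{main}, without assuming any result from these papers. The proofs are compared in Remark \ref{compare}.

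The construction in \cite{ANV} is as follows. Put
$$
\theta_n:=\frac{\alpha_n+\alpha_{n+1}}{2},\qquad
\delta_n:=\frac{\alpha_n-\alpha_{n+1}}{2},\qquad
\ell_n:=\sin\delta_n-\sin\delta_{n+1}.
$$
By \eqref{seq}, $0<\delta_{n+1}\leq\delta_n<\theta_n<\pi/2$, so $0\leq \ell_n<\sin\theta_n$. The chord $A_nA_{n+1}$ has length $2\sin\delta_n$, outer unit normal $e^{i\theta_n}$, and midpoint $T_n:=(\cos\delta_n)e^{i\theta_n}$. Moving from $T_n$ a distance $\ell_n$ toward $A_{n+1}$, we reach the point
$$
S_{n+1}:=(\cos\delta_n-i\ell_n)e^{i\theta_n}.
$$
For $n\geq 2$, both $S_n$ and $T_n$ lie at distance $\sin\delta_n$ from $A_n$. Hence the corner at $A_n$ can be cut off by a circular arc $C_n$ tangent to the two adjacent chords at $S_n$ and $T_n$. Call its center $O_n$ and its radius $r_n$. The segments $A_1T_1$ and $T_nS_{n+1}$, the arcs $C_n$, and the point $1$ form a convex curve from $i$ to $1$. The set $K$ is the compact convex set bounded by this curve and its reflections in the axes. It lies in the closed unit disk. Its corners at $\pm i$ play no role.

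Three families of sequences are considered in \cite{ANV}; the constant $C$ is determined by $\alpha_1$. We list them together with the limit $\mu:=\lim_{n\to\infty}\alpha_{n+1}/\alpha_n$:
\begin{center}
\begin{tabular}{llll}
Case $A$: & $\alpha_n=Cn^{-q}$, & $q>0$, & $\mu=1$;\\
Case $B$: & $\alpha_n=C\lambda^n$, & $0<\lambda<1$, & $\mu=\lambda$;\\
Case $C$: & $\alpha_n=C\lambda^{n^2}$, & $0<\lambda<1/2$, & $\mu=0$.
\end{tabular}
\end{center}
Condition \eqref{seq} holds because $\alpha_n$ is a convex function of $n$ in the first two cases and $2\alpha_{n+1}\leq\alpha_n$ in the third. The next lemma is the radius computation of \cite{ANV}. We need it only for the smoothness of the boundary.

\begin{Lemma}\label{radius}
In all three cases, $r_n\to 2\mu/(1+\mu)$.
\end{Lemma}
\noindent{\bf Proof:} We have $2\delta_n\sim Cqn^{-q-1}$ in Case $A$ and $2\delta_n\sim(1-\mu)\alpha_n$ otherwise, so $\delta_n/\delta_{n-1}\to\mu$. Along $C_n$ the normal turns through $\theta_{n-1}-\theta_n=\delta_{n-1}+\delta_n$, and the right triangle $O_nT_nA_n$ has half of this angle at $O_n$. Therefore
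$$
r_n=\frac{\sin\delta_n}{\tan\frac12(\delta_{n-1}+\delta_n)}\sim\frac{2\delta_n}{\delta_{n-1}+\delta_n},
$$
which tends to $2\mu/(1+\mu)$. \qed

\begin{Theorem}\label{smooth}
Write the right half of $\partial K$ as $\{x(y)+iy\;|\;-1\leq y\leq 1\}$. The function $x(\cdot)$ is continuously differentiable. Its derivative is Lipschitz in Cases $A$ and $B$, and is Lipschitz on no neighborhood of $0$ in Case $C$.
\end{Theorem}
\noindent{\bf Proof:} The segments and arcs meet tangentially, so $x(\cdot)$ is $C^1$ away from $0$. For $y\neq0$, let $\nu(y)$ be the imaginary part of the outer unit normal to the graph at $x(y)+iy$. Then $\nu$ is odd and
\begin{equation}\label{slope}
x'(y)=-\frac{\nu(y)}{\sqrt{1-\nu(y)^2}}.
\end{equation}
On what remains of the chord $A_nA_{n+1}$ we have $\nu(y)=\sin\theta_n$, and on $C_n$ we have $\nu(y)=(y-\operatorname{Im}O_n)/r_n$. Thus $\nu$ is continuous, nondecreasing, and piecewise affine on $(0,1]$, with slopes $0$ and $1/r_n$. Since $\theta_n\to0$, setting $\nu(0):=0$ makes $\nu$ continuous on $[-1,1]$. As $x(\cdot)$ is continuous, the mean value theorem extends \eqref{slope} to $y=0$. Hence $x(\cdot)$ is $C^1$.

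Because $|\nu|\leq\sin\theta_1<1$, formula \eqref{slope} shows that $x'$ is Lipschitz on an interval exactly when $\nu$ is. By Lemma \ref{radius}, the slopes $1/r_n$ are bounded in Cases $A$ and $B$, so $\nu$ is Lipschitz. In Case $C$ they tend to infinity, so $\nu$ is not Lipschitz near $0$. \qed

\begin{Definition}
The boundary $\partial K$ is $C^1$ around $(1,0)$ if $x'$ exists and is continuous near $0$. It is $C^{1,1}$ around $(1,0)$ if, in addition, $x'$ is Lipschitz near $0$.
\end{Definition}

\section{The Metric Projection onto $K$}

Let $\Pi(z)$ denote the point of $K$ nearest to $z$. Recall that $\Pi$ is nonexpansive, and that $\Pi(P+su)=P$ whenever $u$ is an outer normal of $K$ at $P\in\partial K$ and $s\geq0$. Since $K$ contains $1$ and lies in the unit disk, $\Pi(2)=1$. The \emph{directional derivative} of $\Pi$ at $(2,0)$ in the direction $v=(0,1)$ is therefore
$$
D_v\Pi(2):=\lim_{t\to0^+}\frac{\Pi(2+it)-1}{t},
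$$
provided that the limit exists. We only evaluate this quotient at points that project onto the segments $T_nS_{n+1}$; see Figure \ref{fig}.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=3.8,font=\small]
\draw[gray] (0,0)--(2.1,0);
\draw[gray] (2,0)--(2,1.35);
\draw[dotted] (1,0) arc (0:60:1);
\draw (0.6428,0.7660)--(0.9703,0.2419);
\draw[line width=1.8pt] (0.8065,0.5040)--(0.9241,0.3158);
\draw[dashed] (0,0)--(0.8065,0.5040);
\draw (0.8065,0.5040)--(2,1.2497);
\draw (0.9241,0.3158)--(2,0.9881);
\draw (0.2,0) arc (0:32:0.2);
\node at (0.28,0.07) {$\theta_n$};
\foreach \a/\b in {0/0,1/0,2/0,0.6428/0.7660,0.9703/0.2419,0.8065/0.5040,0.9241/0.3158,2/1.2497,2/0.9881}
  {\fill (\a,\b) circle (0.012);}
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\node[below] at (2,0) {$2$};
\node[left] at (0.6428,0.75) {$A_n$};
\node[right] at (0.9703,0.21) {$A_{n+1}$};
\node[left] at (0.79,0.54) {$T_n$};
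\node[left] at (0.92,0.29) {$S_{n+1}$};
\node[right] at (2,1.2497) {$\ell=0$};
\node[right] at (2,0.9881) {$\ell=\ell_n$};
\end{tikzpicture}
\caption{The parallel normals at the two ends of the segment $T_nS_{n+1}$.}
\label{fig}
\end{figure}

\begin{Lemma}\label{normal}
Let $0\leq\ell\leq\ell_n$ and $t:=(2\sin\theta_n-\ell)/\cos\theta_n$. Then
$$
\Pi(2+it)=(\cos\delta_n-i\ell)e^{i\theta_n}.
$$
\end{Lemma}
\noindent{\bf Proof:} The point $P$ on the right lies on $T_nS_{n+1}$, where $e^{i\theta_n}$ is an outer normal of $K$. With $\rho:=(2-\ell\sin\theta_n)/\cos\theta_n>1$, we have $2+it=(\rho-i\ell)e^{i\theta_n}=P+(\rho-\cos\delta_n)e^{i\theta_n}$. \qed

\begin{Theorem}[Akmal, Nam, and Veerman]\label{main}
Around $(1,0)$, the boundary $\partial K$ is $C^{1,1}$ in Case $B$, and it is $C^1$ but not $C^{1,1}$ in Case $C$. In both cases, $\Pi$ has no directional derivative at $(2,0)$ in the direction $v=(0,1)$.
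\end{Theorem}
\noindent{\bf Proof:} The claims about $\partial K$ were proved in Theorem \ref{smooth}. For $\ell$ and $t$ as in Lemma \ref{normal}, we have $0<t\leq2\tan\theta_n\to0$ and
\begin{equation}\label{quot}
\operatorname{Im}\frac{\Pi(2+it)-1}{t}
=\cos\theta_n\cdot\frac{\cos\delta_n\sin\theta_n-\ell\cos\theta_n}{2\sin\theta_n-\ell}.
\end{equation}
In both cases $0\leq\mu<1$, and so
$$
\frac{\ell_n}{\theta_n}
=\frac{\alpha_n-2\alpha_{n+1}+\alpha_{n+2}}{\alpha_n+\alpha_{n+1}}+O(\theta_n^2)
\;\longrightarrow\; c:=\frac{(1-\mu)^2}{1+\mu}\in(0,1].
$$
Let $n\to\infty$ in \eqref{quot}. With $\ell=0$ the limit is $1/2$, and with $\ell=\ell_n$ it is $(1-c)/(2-c)<1/2$. Hence $D_v\Pi(2)$ does not exist. \qed

\begin{Remark}\label{compare}
{\rm Testing the quotient along two sequences with known projections is not a new idea. As we recall, Shapiro \cite{Shap} treats the polygon in this way. Both \cite{ANV} and \cite{V} use points that project to $T_n$ and $S_n$, and the limit along the first of these sequences is computed in \cite{ANV}.

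Those two papers let the point travel on the circle of radius $2$, find the limiting speeds of its projection along the segments and along the arcs, and obtain a contradiction from two weighted-mean identities. In \cite{ANV} this takes five lemmas, followed by separate arguments for Cases $B$ and $C$. The sketch in \cite{V} covers Case $B$. It uses a curvature formula for the speed, the limit of $r_n$, and two further limits whose proofs are left to the reader.

The simplification here is that $T_n$ and $S_{n+1}$ have the same normal direction, so the single exact formula \eqref{quot} gives the quotient at both. No auxiliary circle, speeds, or weighted means are needed. The proof of nondifferentiability does not use the radii, and it treats both cases at once.}
\end{Remark}

It is conjectured in \cite[Remark 2.7]{ANV} that the derivative exists in Case $A$. Although this is not part of Theorem \ref{main}, it follows quickly from the same lemma.

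\begin{Proposition}\label{caseA}
If \eqref{seq} holds and $\alpha_{n+1}/\alpha_n\to1$, as in Case $A$, then $D_v\Pi(2)=i/2$.
\end{Proposition}
\noindent{\bf Proof:} The numbers $t_n:=2\tan\theta_n$ decrease to $0$, and $t_{n+1}/t_n\to1$. Lemma \ref{normal} with $\ell=0$ gives
$$
\Pi(2+it_n)=(\cos\delta_n)e^{i\theta_n}=1+it_n/2+O(t_n^2).
$$
Given a small $t>0$, choose $n$ with $t_{n+1}<t\leq t_n$. Then $t_n-t=o(t)$ as $t\to0^+$. Since $\Pi$ is nonexpansive, $\Pi(2+it)=\Pi(2+it_n)+o(t)=1+it/2+o(t)$. \qed

\end{document}
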